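# Spectral Clustering by Pairwise Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Dasgupta, Hopcroft, Kannan and Mitra that a planted partition can be recovered exactly when every two clusters are separated relative to their own variances. The algorithm rescales the columns of a submatrix, computes its singular vectors, and compares two vertices by counting their neighbors in the level sets of these vectors. It has no recursion and no clean-up phase, and the only probabilistic tool in its analysis is Bernstein's inequality, for scalars and for matrices. The factor $k^5$ in the separation condition drops to $k^2$, and the algorithm needs no parameter of the model.

## 1 Introduction

In the planted partition model, the vertices of a random graph belong to $k$ hidden clusters, and the probability of an edge is determined by the clusters of its ends. The problem is to find the clusters from one sample of the graph. Spectral methods solve it when the expected adjacency vectors of different clusters are far apart compared with the noise.

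Most analyses measure the noise by the largest standard deviation $\sigma_{\max}$ of an entry, so one noisy cluster raises the separation required of all the others. Dasgupta, Hopcroft, Kannan and Mitra [7, Theorem 1] showed that clusters $r$ and $s$ need only be separated in proportion to their own standard deviations, $\sigma_r+\sigma_s$. They prove that a singular vector is nearly constant on clusters, locate a gap among its entries, and bound the number of vertices on the wrong side. They then repair the errors by a vote over $\Theta(k\log n)$ repetitions, and recurse to reach the less noisy clusters.

In this paper we prove their theorem, with a different algorithm, from two observations.

1. The Hamming distance from a column to the nearest other column estimates its total variance. After rescaling by this estimate, one singular value decomposition captures every cluster center up to that cluster's own noise level. This replaces the recursion.
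2. If a unit vector correlates with the difference of two centers, then so does one of its level sets. The number of neighbors of a vertex in a set is concentrated enough for a union bound over all vertices and all level sets. We therefore try every level set, and there are no errors to repair.

The proof never constructs an approximate clustering. It also uses no eigenvalue gap, no eigenvector perturbation theorem, and no norm bound of Füredi–Komlós type.

The paper [7] has a second theorem, on a regular model of constant degree. We treat it briefly and independently in Section 5.

## 2 Model

There are $n\ge3$ vertices, divided into clusters $T_1,\dots,T_k$ of sizes $n_1,\dots,n_k$. The number $k\ge2$ may grow with $n$. Put $w=\min_r n_r/n$, so that $k\le 1/w$.

The matrix $A\in[0,1]^{n\times n}$ is symmetric, and $A_{uv}$ is determined by the clusters of $u$ and $v$. The input is a symmetric 0/1 matrix $\widehat A$ whose entries above the diagonal are independent with means $A_{uv}$. We never read its diagonal. Writing $A_u$ for column $u$ of $A$, define
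$$\sigma_r^2=\max_{i}A_{iu}(1-A_{iu}),\qquad \Delta_{rs}=\|A_u-A_v\|\qquad(u\in T_r,\ v\in T_s).$$
Unmarked norms are Euclidean for vectors and spectral for matrices, and logarithms are natural. For a vector $\mathbf z$ and a set $S$ of coordinates, $\mathbf z(S)=\sum_{i\in S}\mathbf z(i)$.

The hypothesis of [7] is that, for a constant $\alpha>0$, a large enough constant $c$, and all $r\ne s$,
$$w\ge\frac{\alpha}{k},\qquad \sigma_r^2\ge\frac{\log^6n}{n},\qquad \Delta_{rs}^2\ge64c^2k^5(\sigma_r+\sigma_s)^2\frac{\log n}{w}.\tag{1}$$
We assume less.

**Separation Condition.** For all $r\neq s$,
$$\sigma_r^2\ge\frac{\log n}{n},\qquad n\ge C\,\frac{\log n}{w^3},\qquad \Delta_{rs}^2\ge C(\sigma_r+\sigma_s)^2\frac{\log n}{w^3}.\tag{2}$$

Given $C\ge1$, condition (1) implies (2) once $c\ge C/\alpha^3$. The first inequality is clear. The third follows from $w^{-3}\le k^2/(\alpha^2w)$. For the second, (1) gives $n\ge\Delta_{rs}^2\ge256c^2k^6\log^7n/n$, so $n\ge16ck^3\log n\ge C\log n/w^3$. Thus the following statement contains Theorem 1 of [7].

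**Theorem 1.** *For every $\delta>0$ there are a constant $C$ and a randomized polynomial-time algorithm with the following property. If (2) holds, then the algorithm, given only $\widehat A$, returns the partition $\{T_1,\dots,T_k\}$ with probability at least $1-n^{-\delta}$.*

Throughout we use the following values, which are not optimized:
$$\lambda=10(\delta+5),\qquad L=\lambda\log n,\qquad C=2^{16}\lambda(\lambda+2).$$

## 3 Related Work

McSherry [15] solved the general planted partition problem by a spectral projection followed by a combinatorial one. The shortest analysis we know for the general model, and the closest to ours, is that of Vu [18], who projects some columns onto the singular subspace of others. Both results are stated in terms of $\sigma_{\max}$. Vu's separation also contains either an additive $\sqrt{\log n}$ or a term involving the least nonzero singular value of $A$, which is used to control the projected noise. Our level sets avoid both terms. The sample splitting and the rank argument in Lemma 4 are taken from these two papers.

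Awasthi and Sheffet [3] and Mitra [16] also use one noise level for all clusters. Mao and Zhang [13] analyze the plain SVD in the symmetric block model. None of these results implies the theorem of [7].

For mixtures of distributions, separation in terms of $\sigma_r+\sigma_s$ appears in Achlioptas and McSherry [1]. Diakonikolas, Kane, Lee and Pittas [10] obtain it for nearly uniform mixtures assuming only bounded covariances. They use list decoding and a convex program, and their recovery is approximate.

Our other ingredients also have precedents. Dasgupta, Hopcroft and McSherry [8] even out variances by rescaling with degrees, and diagonal noise equalization is studied further in [12]. Degrees would not serve here, since a probability near 1 gives a large degree and a small variance. The distance to a near neighbor is used as a local scale by Zelnik-Manor and Perona [19]. Integration over level sets is familiar from proofs of Cheeger's inequality for graphs [2]. Comparing two objects on a short list of sets is the idea of the Scheffé and Yatracos estimates [9], and our threshold has the form of McNemar's test [14]. Our contribution is to combine these ideas into a direct proof of exact recovery.

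## 4 Algorithm

### 4.1 Algorithm Sketch

The basic step decides whether two vertices $u\neq v$ lie in the same cluster. It uses two disjoint vertex sets that contain neither $u$ nor $v$: a set $R$ of rows and a set $W$ of columns. Section 4.3 explains how to choose them.

For each vertex $a\notin R$, let $\mathbf x_a\in\{0,1\}^R$ be column $a$ of $\widehat A$ restricted to $R$. For distinct $a,b\notin R$, put
$$\widehat h_{ab}=\|\mathbf x_a-\mathbf x_b\|^2+2L.$$
The *level sets* of a vector $\mathbf y$ are the sets $\{i:\mathbf y(i)>t\}$ and $\{i:\mathbf y(i)<-t\}$ for $t\ge0$.

> **Algorithm 1: Test**$(u,v,R,W)$
>
> 1. For $a\in W$, let $\widehat\theta_a=\min_{b\in W\setminus\{a\}}\widehat h_{ab}$. Form the $R\times W$ matrix $\widehat M$ with columns $\mathbf x_a/\sqrt{\widehat\theta_a}$.
> 2. Compute an orthonormal basis $\mathbf y_1,\dots,\mathbf y_{|R|}$ of left singular vectors of $\widehat M$, in order of decreasing singular value. Let $\mathcal F$ be the family of all their level sets.
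> 3. Accept if $|\mathbf x_u(S)-\mathbf x_v(S)|\le\sqrt{\widehat h_{uv}L}$ for every $S\in\mathcal F$. Otherwise reject.

The coordinates of the vectors $\mathbf x_a$, $a\notin R$, correspond to distinct pairs of vertices, so they are all independent. In particular, $\mathcal F$ is independent of $(\mathbf x_u,\mathbf x_v)$. Note also that $|\mathcal F|\le n^2$.

### 4.2 Proof

Call a set *balanced* if it contains at least $n_r/8$ vertices of each $T_r$. In this section we assume (2) and fix $u,v,R,W$, with $R$ and $W$ balanced. Each of the two sets then has at least $m=wn/8$ vertices from every cluster, and $m\ge L\ge2$ by (2).

For $a\notin R$ define
$$\boldsymbol\mu_a=\mathbf E\,\mathbf x_a,\qquad \theta_a=L+\sum_{i\in R}\operatorname{Var}\mathbf x_a(i).$$
Both depend only on the cluster of $a$. By independence,
$$h_{ab}:=\mathbf E\,\widehat h_{ab}=\theta_a+\theta_b+\|\boldsymbol\mu_a-\boldsymbol\mu_b\|^2.\tag{3}$$
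We abbreviate $\mathbf z=\boldsymbol\mu_u-\boldsymbol\mu_v$ and $h=h_{uv}$.

The one result we quote is Bernstein's inequality in the form of [17, Theorem 1.6]. The case $p=q=1$ is the classical inequality.

**Lemma 2 (Bernstein's inequality).** *Let $Z_j$ be finitely many independent $p\times q$ random matrices with mean zero and $\|Z_j\|\le B$. Suppose that $\|\sum_j\mathbf E Z_jZ_j^T\|$ and $\|\sum_j\mathbf E Z_j^TZ_j\|$ are at most $\nu$. Then for $t>0$,*
$$\Pr\Big[\big\|\textstyle\sum_jZ_j\big\|\ge t\Big]\le(p+q)\exp\Big(-\dfrac{t^2/2}{\nu+Bt/3}\Big).$$

We always take $\nu\ge B^2L$ and $t=\frac12\sqrt{\nu L}$. Then $Bt/3\le\nu/6$, and the fraction is at least $3L/28\ge L/10$. Hence
$$\Pr\Big[\big\|\textstyle\sum_jZ_j\big\|\ge\frac12\sqrt{\nu L}\Big]\le(p+q)\,n^{-\delta-5}.\tag{4}$$

**Lemma 3.** *With probability at least $1-4n^{-\delta-3}$, all of the following hold.*

*(a) $\frac12h_{ab}\le\widehat h_{ab}\le\frac32h_{ab}$ for all distinct $a,b\notin R$.*

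*(b) The matrix $N$ with columns $(\mathbf x_a-\boldsymbol\mu_a)/\sqrt{\theta_a}$, $a\in W$, satisfies $\|N\|\le\frac12\sqrt{nL/m}$.*

*(c) $|\mathbf x_u(S)-\mathbf x_v(S)-\mathbf z(S)|\le\frac12\sqrt{hL}$ for all $S\in\mathcal F$.*

*Proof.* Each part is an instance of (4).

(a) The number $\|\mathbf x_a-\mathbf x_b\|^2$ is a sum of independent indicators, so its variance is at most its mean. Take $B=1$ and $\nu=h_{ab}\ge L$, and note that $\sqrt{h_{ab}L}\le h_{ab}$.

(b) Write $N$ as a sum of independent matrices with one entry each. Since $\theta_a\ge L$, we may take $B=1/\sqrt L$. Each variance in the sum defining $\theta_a$ occurs there at least $m$ times, so $\mathbf E N_{ia}^2\le1/m$. The two variance matrices in Lemma 2 are therefore diagonal with entries at most $\nu=n/m$, and $\nu\ge1=B^2L$.

(c) Condition on $\mathcal F$. For each $S$ we have a sum of $2|S|$ independent centered terms, with total variance at most $\theta_u+\theta_v\le h$. Take $B=1$ and $\nu=h$.

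Over all these events, the factors $p+q$ add up to at most $n^2+n+2n^2\le4n^2$. □

The rest of this section is deterministic. Let $P$ be the orthogonal projection onto the span of $\mathbf y_1,\dots,\mathbf y_k$. We first show that each center is close to this span, with an error governed by its own variance.

**Lemma 4.** *If (a) and (b) hold, then $\|(I-P)\boldsymbol\mu_a\|^2\le48\,\theta_aL/(wm)$ for every $a\notin R$.*

*Proof.* Every cluster meets $W$, so it suffices to consider $a\in W$. By (a) and (3), $\widehat h_{ab}\ge\theta_a/2$ for every $b$, and $\widehat h_{ab}\le3\theta_a$ when $b$ is in the cluster of $a$. Thus
$$\theta_a/2\le\widehat\theta_a\le3\theta_a\qquad(a\in W).$$

Let $M$ have columns $\boldsymbol\mu_a/\sqrt{\widehat\theta_a}$. Then $\widehat M-M$ is $N$ times a diagonal matrix of norm at most $\sqrt2$. Since $M$ has rank at most $k$ and $P\widehat M$ is a best rank-$k$ approximation of $\widehat M$, we have $\|(I-P)\widehat M\|\le\|\widehat M-M\|$. By the triangle inequality and (b),
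$$\|(I-P)M\|\le2\|\widehat M-M\|\le\sqrt{2nL/m}=\sqrt{16L/w}.$$

At least $m$ columns of $(I-P)M$ are multiples of $(I-P)\boldsymbol\mu_a$ with coefficients at least $1/\sqrt{3\theta_a}$. They form a submatrix of rank at most one, whose squared norm is at least $m\|(I-P)\boldsymbol\mu_a\|^2/(3\theta_a)$. This cannot exceed $16L/w$. □

Next we pass from vectors to sets.

**Lemma 5.** *Let $\mathbf y$ be a unit vector, and let $\mathbf f$ be a vector with $|\mathbf f(S)|\le G$ for every level set $S$ of $\mathbf y$. Then $(\mathbf y\cdot\mathbf f)^2\le8G\|\mathbf f\|_\infty$.*

*Proof.* We have
$$\mathbf y\cdot\mathbf f=\int_0^\infty\Big(\mathbf f(\{\mathbf y>t\})-\mathbf f(\{\mathbf y<-t\})\Big)\,dt.$$
The absolute value of the integrand is at most $2G$. It is also at most $\|\mathbf f\|_\infty/t^2$, because at most $1/t^2$ coordinates have $|\mathbf y(i)|>t$. Splitting the integral at $\tau>0$ gives $|\mathbf y\cdot\mathbf f|\le2G\tau+\|\mathbf f\|_\infty/\tau$. Now take the infimum over $\tau$. □

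**Lemma 6.** *If (a), (b) and (c) hold, then Test accepts if and only if $u$ and $v$ lie in the same cluster.*

*Proof.* If they do, then $\mathbf z=0$. By (c) and (a), every difference examined is at most $\frac12\sqrt{hL}\le\sqrt{\widehat h_{uv}L}$, and the test accepts.

Now let $u\in T_r$ and $v\in T_s$ with $r\ne s$. By (3) and the first inequality of (2),
$$h\le\Delta_{rs}^2+(1+\lambda)\,n(\sigma_r+\sigma_s)^2.$$
The other two inequalities of (2) then give $hL/(w^3n)\le\lambda(\lambda+2)\Delta_{rs}^2/C=2^{-16}\Delta_{rs}^2$. As $R$ is balanced,
$$\|\mathbf z\|^2\ge\frac{\Delta_{rs}^2}{8}\ge\frac{2^{13}hL}{w^3n}=\frac{2^{10}hL}{w^2m}.\tag{5}$$
By Lemma 4 and (5),
$$\|(I-P)\mathbf z\|^2\le\frac{96(\theta_u+\theta_v)L}{wm}\le\frac{96hL}{wm}\le\frac{\|\mathbf z\|^2}{2}.$$

Every entry of $\mathbf z$ is repeated at least $m$ times, so $\|\mathbf z\|_\infty\le\|\mathbf z\|/\sqrt m$. Let $G=\max_{S\in\mathcal F}|\mathbf z(S)|$. Lemma 5 gives
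$$\frac{\|\mathbf z\|^2}{2}\le\|P\mathbf z\|^2=\sum_{j=1}^k(\mathbf y_j\cdot\mathbf z)^2\le\frac{8kG\|\mathbf z\|}{\sqrt m}.$$
Using $k\le1/w$ and (5), we obtain $G\ge w\sqrt m\,\|\mathbf z\|/16\ge2\sqrt{hL}$. For a set $S$ attaining $G$, (c) and (a) show that
$$|\mathbf x_u(S)-\mathbf x_v(S)|\ge\tfrac32\sqrt{hL}>\sqrt{\widehat h_{uv}L},$$
and the test rejects. □

### 4.3 Final Algorithm

It remains to supply $R$ and $W$. If the vertices are divided into four parts, then any two vertices avoid two of the parts. A single division therefore serves every pair.

> **Algorithm 2: Cluster**$(\widehat A)$
>
> 1. Place each vertex independently and uniformly in one of $V_1,\dots,V_4$. Give up if a part has fewer than two vertices.
> 2. For each pair $u\ne v$, take the first $i<j$ with $u,v\notin V_i\cup V_j$. Join $u$ and $v$ if **Test**$(u,v,V_i,V_j)$ accepts.
> 3. Return the connected components.

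*Proof of Theorem 1.* The number $|T_r\cap V_i|$ is binomial with mean $n_r/4\ge L$. By (4) with $B=1$ and $\nu=n_r/4$, it is less than $n_r/8$ with probability at most $2n^{-\delta-5}$. So all four parts are balanced except with probability at most $8kn^{-\delta-5}$.

Fix a balanced division; it was chosen independently of $\widehat A$. By Lemmas 3 and 6, each test errs with probability at most $4n^{-\delta-3}$. If none errs, the graph built in step 2 is the disjoint union of cliques on $T_1,\dots,T_k$. The total probability of failure is at most
$$8kn^{-\delta-5}+\binom n2\,4n^{-\delta-3}\le\Big(\frac8{n^4}+\frac2n\Big)n^{-\delta}\le n^{-\delta}.$$

Only six matrices $\widehat M$ occur. Once a singular vector has been sorted, running sums test a pair on all its level sets in $O(n)$ steps. The algorithm thus uses six singular value decompositions and $O(n^4)$ further operations. □

The proof uses only $\mathbf y_1,\dots,\mathbf y_k$. If an upper bound $K\ge k$ is known, as it is in [7], we may keep just the first $K$ singular vectors, and $O(n^4)$ becomes $O(Kn^3)$.

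## 5 Sparse Graphs

In the second model of [7], $k\ge2$ is fixed, $n_r=\Omega(n)$, and each vertex of $T_r$ has exactly $d_{rs}$ neighbors in $T_s$, where the $d_{rs}$ are constants. Each diagonal block of $\widehat A$ is a uniformly random regular graph, and each other block is a uniformly random biregular bipartite graph. All degrees are at most $d$, and
$$d_{rr}\ge d/2+c_0\sqrt{dk}\quad\text{for every } r.$$

Let $J=I-\frac1n\mathbf 1\mathbf 1^T$. Theorem 10 of [7] says that cutting the top right singular vector of $\widehat AJ$ at a gap, and then running a local clean-up, divides the graph without dividing any cluster. The clean-up is in fact unnecessary, because regular block models have eigenvectors that are exactly constant on clusters. That observation is known [4, 5, 6], and we only record its consequence.

We quote the following bound. For fixed degrees $d_1,d_2\ge3$, the biadjacency matrix of a uniformly random biregular graph has second singular value at most $\sqrt{d_1-1}+\sqrt{d_2-1}+o(1)$ with probability $1-o(1)$ [6, Theorem 4]. The same holds for the adjacency matrix of a uniformly random regular graph, with $d_1=d_2$ its degree [11].

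**Theorem 7.** *Let $c_0>1$. With probability $1-o(1)$, every top right singular vector of $\widehat AJ$ is constant on each cluster, and its sorted entries have a gap of at least $2/(k\sqrt n)$.*

*Proof.* Let $U$ be the space of vectors that are constant on each cluster. The symmetric matrices $\widehat A$ and $J$ preserve $U$, and hence also $U^\perp$. On $U$, the matrix $\widehat A$ acts as $(d_{rs})$. By Gershgorin's theorem, its eigenvalues there are at least $\min_r(2d_{rr}-d)\ge2c_0\sqrt{dk}$. Since $U$ contains a nonzero vector orthogonal to $\mathbf 1$, the norm of $\widehat AJ$ on $U$ is at least $2c_0\sqrt{dk}$.

Block $(r,s)$ of $\widehat A$ has norm $\sqrt{d_{rs}d_{sr}}$, attained on constant vectors. On vectors with sum zero, its squared norm is at most $2(d_{rs}+d_{sr})$ with probability $1-o(1)$. This is immediate if one of the two degrees is at most 2, and follows from the quoted bound otherwise. Summing over the blocks, the squared norm of $\widehat AJ$ on $U^\perp$ is at most $4dk$.

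Every top right singular vector therefore lies in $U$, and it is orthogonal to $\mathbf 1$. Its entries have mean 0 and variance $1/n$, so they span an interval of length at least $2/\sqrt n$. They take at most $k$ values, which gives the gap. □

A cut at any gap thus keeps each cluster whole. Every vertex then has a majority of its neighbors on its own side, so the clean-up of [7] moves no vertex.

## 6 Conclusion

Exact recovery under pairwise separation follows from one rescaling, one low-rank estimate and one integration over level sets. Our proof of Theorem 1 concerns Algorithm 2, and it does not analyze the recursive second-eigenvector heuristic that motivated [7].

When the clusters have comparable sizes, we require $\Delta_{rs}^2$ to be of order $k^3(\sigma_r+\sigma_s)^2\log n$, where [7] has $k^6$ in place of $k^3$. It would be interesting to know whether an equally short argument gives McSherry's dependence on $k$ with $\sigma_r+\sigma_s$ in place of $\sigma_{\max}$.
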